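# Generator Programs with Complete Propagation for Epistemic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fandinno and Lillo gave a generator program that prunes candidate worldviews of a ground epistemic logic program by propagating some of their consequences. This paper introduces two stronger generators. The first keeps the linear overhead, never has more stable models, and can have exponentially fewer. The second is a disjunctive program of at most quadratic size whose propagation is *complete* on every input. If no negated atom depends positively on a head cycle, as in all normal and head-cycle-free programs, its stable models correspond one-to-one to the worldviews, so no test fails. A variant achieves this for all programs, with a size exponential only in the largest component containing such a cycle. We also prove conditional limits. Unless the polynomial hierarchy collapses, every polynomial-time generator has exponentially many failing candidates on some programs. Under the Nondeterministic Strong Exponential Time Hypothesis, no complete generator that keeps normal programs normal can be built in time $O(s^{2-\varepsilon})$, where $s$ is the input size.

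## Introduction

Epistemic logic programs (ELPs) add to Answer Set Programming (ASP) an operator $\mathbf K$, which asks whether an atom holds in all stable models (Gelfond 1994). For instance, the rules

$$
\begin{gathered}
\mathit{insured}\vee\mathit{guaranteed}\leftarrow\qquad\quad \mathit{lend}\leftarrow\mathbf K\,\mathit{covered}\\
\mathit{covered}\leftarrow\mathit{insured}\qquad\quad \mathit{covered}\leftarrow\mathit{guaranteed}
\end{gathered}
$$

let a bank grant a loan that is known to be covered, although it does not know how. The solutions of an ELP are called *worldviews*. Deciding whether one exists is $\Sigma^P_3$-complete in general and $\Sigma^P_2$-complete without disjunction (Truszczyński 2011).

Generate-and-test solvers (Son et al. 2017; Cabalar et al. 2020) guess which atoms are known and then verify the guess. Fandinno and Lillo (2025) isolated the conditions that make a *generator program* correct. Their main theorem shows that a generator $G_1$, which propagates consequences of the guess with linear overhead, meets these conditions. Two kinds of wrong guesses survive in $G_1$. A guess may omit a consequence that propagation misses, such as $\mathit{covered}$ above. It may also contain an atom that is not a consequence.

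Translational solvers avoid failed tests by using a more expressive target language, such as non-ground ASP (Bichler, Morak, and Woltran 2020) or ASP with quantifiers (Faber and Morak 2023). The former translation, designed for a different semantics, has size $O(ns)$ for a program of size $s$ with $n$ subjective atoms. It uses one copy of the program per subjective atom, in the manner of manifold programs (Faber and Woltran 2011). For programs without disjunction, the existence of *some* polynomial translation into ground ASP already follows from the complexity results above. We ask how much a ground generator can prune, on which programs, and at what size.

In this paper, (i) we strengthen $G_1$ without new atoms and with the same linear overhead; (ii) we construct a generator whose propagation is complete on all programs, and which has exactly one stable model per worldview on a class strictly containing the head-cycle-free programs; and (iii) we prove conditional lower bounds on failed tests and on the cost of complete propagation. The generator in (ii) does not copy the program for each subjective atom. Its size is $O(tm+s\log 2\ell)$, where $m$ is the number of atoms, $\ell$ is the size of the largest positive component, and $t\le\max(1,n)$ counts only subjective atoms that interact.

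Several of our tools are known. Saturation is due to Eiter and Gottlob (1995), and Eiter and Polleres (2006) used it to merge a guessing program with a head-cycle-free checking program. We use rankings (Ben-Eliyahu and Dechter 1994) and componentwise unfounded sets (Leone, Rullo, and Scarcello 1997). Fichte and Szeider (2015) also confine an exponential cost to a parameter measuring disjunction. Sharing one check through a universal index is a standard device for quantified Boolean formulas, and choosing least witnesses is standard in counting complexity.

## Background

We consider ground programs in the *normal form* of Fandinno and Lillo (2025), to which every program can be brought with linear growth. A rule $r$ has a disjunction of atoms $H(r)$ as its head, and it is a *constraint* if the head is empty. Its body consists of truth constants, *objective literals* $a$, $\neg a$, $\neg\neg a$, and *subjective literals* $\mathbf Ka$, $\neg\mathbf Ka$, $\neg\neg\mathbf Ka$. By $B^+(r)$ we denote the set of atoms that occur in the body as unnegated objective literals. The choice rule $\{a\}$ abbreviates $a\leftarrow\neg\neg a$. A program is *normal* if no head has two atoms, and *objective* if it has no subjective literals.

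For an objective program $P$ and a set of atoms $I$, the reduct $P^I$ replaces each negated literal by its truth value in $I$. The set $I$ is a *stable model* if it is a minimal model of $P^I$, and $\mathrm{SM}[P]$ is the set of stable models. Given a model $I$ of $P$, a rule $r$ *supports* $U\subseteq I$ *in* $I$ if

$$I\text{ satisfies the body of }r,\qquad B^+(r)\cap U=\emptyset,\qquad H(r)\cap I\subseteq U .$$

Such a rule has a head atom in $U$, because $I$ is a model. By the definition of the reduct, $I\setminus U$ is a model of $P^I$ iff no rule supports $U$. Hence $I$ is stable iff all its non-empty subsets are supported.

Fix a program $\Pi$ of size $s$, measured in symbol occurrences. Let $\mathit{At}$ be its set of atoms and $A$ the set of atoms $a$ such that $\mathbf Ka$ occurs in $\Pi$. Put $m=|\mathit{At}|\geq 1$ and $n=|A|$. Running times refer to a random access machine.

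A *guess* is a set $\kappa\subseteq A$. The objective program $\Pi^\kappa$ replaces $\mathbf Ka$ by true if $a\in\kappa$ and by false otherwise, and evaluates the subjective literals accordingly. Let

$$\mathit{cc}(\kappa)=\{a\in A\mid a\in I\text{ for every }I\in\mathrm{SM}[\Pi^\kappa]\}.$$

A guess is *correct* if $\mathrm{SM}[\Pi^\kappa]\ne\emptyset$ and $\mathit{cc}(\kappa)=\kappa$. The *worldviews* of $\Pi$ (Gelfond 1994) are the sets $\mathrm{SM}[\Pi^\kappa]$ with $\kappa$ correct. Distinct correct guesses give distinct worldviews.

The *dependency graph* has an edge from each head atom of a rule to the atom of each objective literal in its body. The edge is *negative* if the literal is negated and *positive* otherwise. Subjective literals create no edges, and paths may have length zero. A *component* is a strongly connected component of the graph of positive edges, and $\ell$ is the largest size of a component. A component *has a head cycle* if it contains two atoms of the same head.

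## Candidates and Complete Propagation

For each $a\in A$, let $ka$ be a fresh atom. For a set of atoms $M$, write $\kappa(M)=\{a\in A\mid ka\in M\}$. The following restates the definition of Fandinno and Lillo (2025) in terms of guesses.

**Definition 1 (Generator program).** An objective program $G$ is a *generator program* for $\Pi$ if

1. every correct guess equals $\kappa(M)$ for some $M\in\mathrm{SM}[G]$, and
2. every $M\in\mathrm{SM}[G]$ satisfies $M\cap\mathit{At}\in\mathrm{SM}[\Pi^{\kappa(M)}]$.

The guesses $\kappa(M)$ with $M\in\mathrm{SM}[G]$ are the *candidates* of $G$. A candidate that is not correct is *spurious*. The generate-and-test algorithm enumerates the candidates and checks whether $\mathit{cc}(\kappa)=\kappa$. With any generator program, it therefore computes exactly the worldviews.

The check uses the tester $T_0(\Pi)$, which replaces each $\mathbf Ka$ by $ka$ and adds the choice rules $\{ka\}$. The generator $G_0(\Pi)$ adds to $T_0(\Pi)$ the constraints $\bot\leftarrow ka,\neg a$.

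The generator $G_1(\Pi)$ adds to $G_0(\Pi)$ a linear number of normal rules that derive atoms $pka$, together with the constraints $\bot\leftarrow pka,\neg ka$ for $a\in A$. An atom $pka$ can be derived only through a rule $r$ with $H(r)=\{a\}$, and only if $pkb$ is derived for all $b\in B^+(r)$. Fandinno and Lillo (2025, Lemma 1 and Proposition 4) prove that each stable model $M$ of $G_0(\Pi)$ extends uniquely, in linear time, to the new rules. They also prove that $pka$ is derived only if $a$ belongs to all stable models of $\Pi^{\kappa(M)}$.

Thus propagation rejects a guess only when it finds an atom in $\mathit{cc}(\kappa)\setminus\kappa$. The best that it could achieve is the following.

**Definition 2 (Complete generator).** A guess $\kappa$ is *closed* if $\mathit{cc}(\kappa)\subseteq\kappa$. A generator program is *complete* if all its candidates are closed.

The cited results give the facts about $G_1$ that we need.

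**Lemma 1.** *A stable model $M$ of $G_1(\Pi)$ is determined by $\kappa(M)$ and $M\cap\mathit{At}$, and it satisfies $M\cap\mathit{At}\in\mathrm{SM}[\Pi^{\kappa(M)}]$. If $\kappa$ is correct and $I\in\mathrm{SM}[\Pi^\kappa]$, then $G_1(\Pi)$ has a stable model $M$ with $\kappa(M)=\kappa$ and $M\cap\mathit{At}=I$.*

## Generator with Converse Constraints

**Example 1.** Let $\Pi_1^n$ consist of the following rules, for $1\le i\le n$:

$$x_i\vee y_i\leftarrow\qquad a_i\leftarrow x_i\qquad a_i\leftarrow y_i\qquad b_i\leftarrow\mathbf Ka_i .$$

The only correct guess is $\{a_1,\dots,a_n\}$. No atom $pka_i$ is derivable, so all $2^n$ guesses are candidates of $G_1(\Pi_1^n)$. The constraints $\bot\leftarrow a_i,\neg ka_i$ would remove all spurious ones.

Such constraints cannot be added for all atoms in general. If a worldview consists of $\{a\}$ and $\{b\}$, then neither atom is known, but no member omits both. A generator needs only one member of each worldview, however. We can therefore add the constraints for atoms whose values can be chosen independently.

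An atom is *rigid* if no atom reachable from it in the dependency graph occurs in a head with two or more atoms or lies on a cycle with a negative edge. Let $R$ be the set of rigid atoms. Join two non-rigid atoms whenever they occur in the same rule outside subjective literals. The connected parts of $\mathit{At}\setminus R$ obtained in this way are called *blocks*.

**Definition 3 (Layers).** Let $t$ be the least positive integer such that every block has at most $t$ atoms of $A$. Number the atoms of $A$ within each block. For $1\le j\le t$, the *layer* $A_j$ contains the $j$-th such atom of every block that has one. The layer $A_1$ also contains $A\cap R$. A *$j$-witness* for a guess $\kappa$ is a stable model of $\Pi^\kappa$ that is disjoint from $A_j\setminus\kappa$.

**Lemma 2.** *Let $\mathrm{SM}[\Pi^\kappa]\neq\emptyset$. Then $\kappa$ is closed iff it has a $j$-witness for every $1\le j\le t$.*

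Our first generator requires its own stable model to be a $1$-witness:

$$G_2(\Pi)\;=\;G_1(\Pi)\cup\{\bot\leftarrow a,\neg ka\mid a\in A_1\}.$$

## Generator with Complete Propagation

**Example 2.** Let $\Pi_2^n$ consist of $a_i\vee c_i\leftarrow$ and $b_i\leftarrow\mathbf Ka_i$, for $1\le i\le n$. Only the empty guess is correct. Yet all $2^n$ guesses are closed, and all are candidates of $G_2(\Pi_2^n)$.

Our second generator has two tasks. It must verify witnesses for all layers, and it must reject a guess containing an atom that some stable model omits. The second task is the delicate one, because the generator cannot afford to recognize arbitrary stable models inside a universal check. We use instead models that provably *contain* a stable model.

Let $D$ be the set of atoms reachable along positive edges from an atom that occurs in a negated objective literal. It is a union of components. Let $h$ be the largest size of a component $S\subseteq D$ with a head cycle, and let $h=0$ if there is none. Thus $h=0$ for head-cycle-free programs, and also for programs with arbitrary head cycles on which no negated atom depends positively. Fix an integer $q\ge0$.

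**Definition 4 (Certificate).** A *certificate* for $\kappa$ is a pair $(N,\rho)$, where $N\subseteq\mathit{At}$ is a model of $\Pi^\kappa$ and $\rho:\mathit{At}\to\mathbb N$, such that every component $S\subseteq D$ satisfies the following.

- (a) If $S$ has a head cycle and $|S|\le q$, then every non-empty subset of $N\cap S$ is supported in $N$.
- (b) Otherwise, for every $a\in N\cap S$ there is a rule $r$ of $\Pi^\kappa$ whose body is true in $N$, with $H(r)\cap N=\{a\}$ and $\rho(b)<\rho(a)$ for all $b\in B^+(r)\cap S$.

**Lemma 3.** *If $(N,\rho)$ is a certificate for $\kappa$, then some stable model of $\Pi^\kappa$ is contained in $N$. If $q\ge h$, then every stable model $N$ of $\Pi^\kappa$ has a certificate $(N,\rho)$ with all ranks below $\ell$.*

We express universal checks by saturation, in the following form.

**Lemma 4.** *Let $P$ be an objective program and $C(X,Y)$ a Boolean circuit, where $X$ is a set of atoms of $P$ and $Y$ is a set of fresh variables. One can build, in time linear in the size of $C$, a program $\mathit{Sat}(C)$ with a set $F$ of fresh atoms such that*

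$$\mathrm{SM}[P\cup\mathit{Sat}(C)]=\{M\cup F\mid M\in\mathrm{SM}[P]\text{ and }C(M\cap X,Y)\text{ is true for all values of }Y\}.$$

For $a\in\mathit{At}$ and $2\le j\le t$, let $a^j$ be a fresh atom. A set of atoms $M$ then describes a guess $\kappa=\kappa(M)$ and $t$ interpretations

$$I_1=M\cap\mathit{At},\qquad I_j=\{a\mid a^j\in M\}\quad(2\le j\le t).$$

Let $\preceq$ be the lexicographic order on the characteristic vectors of subsets of $\mathit{At}$. It is total, and $I\subseteq J$ implies $I\preceq J$.

The circuit $C_\Pi$ reads $\kappa,I_1,\dots,I_t$ from $M$. Its universal inputs are an index $j\in\{1,\dots,t\}$, a set $N\subseteq\mathit{At}$, and a map $\rho$ whose values have $1+\lceil\log_2\ell\rceil$ bits. It is true iff all of the following hold.

- (C1) $I_j$ is a model of $\Pi^\kappa$ disjoint from $A_j\setminus\kappa$.
- (C2) If $N\subsetneq I_j$, then $N$ is not a model of $(\Pi^\kappa)^{I_j}$.
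- (C3) If $(N,\rho)$ is a certificate for $\kappa$, then $\kappa\subseteq N$.
- (C4) If $(N,\rho)$ is a certificate for $\kappa$ and $N$ is disjoint from $A_j\setminus\kappa$, then $I_j\preceq N$.

Since $j$ is a universal input, one subcircuit checks all $t$ witnesses.

**Lemma 5.** *The circuit $C_\Pi$ can be built in time $O(tm+s(2^q+\log\ell))$.*

We now define

$$G_3^q(\Pi)\;=\;G_2(\Pi)\;\cup\;\{\,\{a^j\}\mid a\in\mathit{At},\ 2\le j\le t\,\}\;\cup\;\mathit{Sat}(C_\Pi).$$

**Main Theorem.** *For every program $\Pi$ in normal form and every $q\ge0$, both $G_2(\Pi)$ and $G_3^q(\Pi)$ are generator programs for $\Pi$. Hence either of them, with tester $T_0(\Pi)$, correctly computes the worldviews. Moreover:*

1. *$\mathrm{SM}[G_2(\Pi)]\subseteq\mathrm{SM}[G_1(\Pi)]$, and $G_2(\Pi)$ is complete if $t=1$.*
2. *$G_3^q(\Pi)$ is complete, and its candidates are among those of $G_2(\Pi)$. Its size and construction time are $O(tm+s(2^q+\log\ell))$.*
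3. *If $q\ge h$, then $M\mapsto\mathrm{SM}[\Pi^{\kappa(M)}]$ is a bijection from the stable models of $G_3^q(\Pi)$ onto the worldviews of $\Pi$.*

*Proof.* The stable models of $G_2(\Pi)$ are those of $G_1(\Pi)$ that satisfy the added constraints. By Lemma 4, the stable models of $G_3^q(\Pi)$ correspond one-to-one to the tuples $(M,I_2,\dots,I_t)$ with $M\in\mathrm{SM}[G_2(\Pi)]$ for which (C1)–(C4) hold for all $j,N,\rho$. This gives the inclusions in items 1 and 2. With Lemma 1, it also gives condition 2 of Definition 1 for both programs.

*Condition 1 of Definition 1.* Let $\kappa$ be correct. By Lemma 2 it has a $j$-witness for each $j$. Let $I_j$ be the $\preceq$-least one. By Lemma 1, $G_1(\Pi)$ has a stable model $M$ with $\kappa(M)=\kappa$ and $M\cap\mathit{At}=I_1$. Since $I_1$ is a $1$-witness, $M$ is a stable model of $G_2(\Pi)$.

Conditions (C1) and (C2) hold because $I_j$ is a $j$-witness. Let $(N,\rho)$ be a certificate. By Lemma 3, there is a stable model $J\subseteq N$ of $\Pi^\kappa$. Since $\kappa$ is correct, $\kappa\subseteq J\subseteq N$, which is (C3). If $N$ is disjoint from $A_j\setminus\kappa$, then $J$ is a $j$-witness. Hence $I_j\preceq J\preceq N$, which is (C4). So $\kappa$ is a candidate of both programs.

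*Completeness and size.* In any stable model of $G_2(\Pi)$, the set $I_1$ is a $1$-witness. If $t=1$, the guess is closed by Lemma 2. In any stable model of $G_3^q(\Pi)$, conditions (C1) and (C2) hold for all $j$ and $N$. So every $I_j$ is a $j$-witness, and the guess is again closed. The bound in item 2 follows from Lemmas 4 and 5.

*Bijection.* Let $q\ge h$, and take a stable model of $G_3^q(\Pi)$ with guess $\kappa$. By Lemma 3, every stable model of $\Pi^\kappa$ has a certificate among the universal inputs. So (C3) yields $\kappa\subseteq\mathit{cc}(\kappa)$. As $\kappa$ is closed and $I_1\in\mathrm{SM}[\Pi^\kappa]$, the guess is correct. For the same reason, (C4) forces $I_j$ to be the least $j$-witness. Thus $\kappa$ determines $I_1,\dots,I_t$, and by Lemmas 1 and 4 it determines the whole stable model. The map is therefore well defined and injective. It is surjective by condition 1. ∎

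Taking $q=0$ gives a complete generator of size $O(tm+s\log2\ell)\subseteq O(s^2)$ for every program. Taking $q=h$ makes the tester check unnecessary for every program, and the size is then linear whenever $\ell$ is bounded and $tm=O(s)$. The next result compares the generators.

**Proposition 1.** *The following properties hold:*

1. *$G_2(\Pi)$ can be built in linear time. Given a stable model of $G_0(\Pi)$, one can compute in linear time its extension to a stable model of $G_2(\Pi)$, or find that there is none.*
2. *$|\mathrm{SM}[G_1(\Pi_1^n)]|=2^n\,|\mathrm{SM}[G_2(\Pi_1^n)]|$. The first program has $2^n$ candidates and the second has one.*
3. *$G_2(\Pi_2^n)$ has $2^n$ candidates, while $G_3^0(\Pi_2^n)$ has size $O(n)$ and one stable model.*
4. *Every $\Pi$ has a complete generator program, computable in time $O(ts)$, that is normal if $\Pi$ is normal.*

By items 1 and 2, $G_2$ improves on $G_1$ in the same sense in which $G_1$ improves on $G_0$. The generator $G_3^q$ has a higher price, since it is disjunctive even when $\Pi$ is normal. Also, when $q<h$ it may have many stable models per candidate, so these should be enumerated with projection onto the atoms $ka$.

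## Limits of Generator Programs

We first show that spurious candidates are unavoidable in general, and that removing them from normal programs requires disjunction.

**Theorem 1.** *Assume that the polynomial hierarchy does not collapse. Let $G$ be a polynomial-time map that assigns a generator program to each program. For infinitely many $n$, there is a program $\Pi$ with $n$ subjective atoms, size $O(n)$ and $t=1$ such that $G(\Pi)$ has more than $2^{n-2}$ spurious candidates. Moreover:*

1. *$\Pi$ can be chosen with a single occurrence of a negated objective literal.*
2. *If $G$ maps normal programs to normal programs, then $\Pi$ can instead be chosen normal with $\ell=1$.*

Under this assumption, one negated atom above a head cycle can thus defeat every polynomial-time generator. We next consider whether complete propagation can be made as cheap as $G_1$.

**Theorem 2.** *Let $\gamma>\delta>0$.*

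1. *Suppose that a complete generator program can be computed in time $O(s^{1+\delta})$ for every program. Then every formula $\forall X\exists Y\forall Z\,\varphi$ can be translated, in time $2^{\gamma|X|}|\varphi|^{O(1)}$, into an objective program that has a stable model iff the formula is true.*
2. *Suppose that a normal complete generator program can be computed in time $O(s^{1+\delta})$ for every normal program. Then the tautologies among DNF formulas $\varphi$ with $v$ variables can be recognized in nondeterministic time $2^{\gamma v}|\varphi|^{O(1)}$.*

The Nondeterministic Strong Exponential Time Hypothesis (NSETH; Carmosino et al. 2016) says that for each $\varepsilon>0$ there is a $k$ such that $k$-DNF tautologies cannot be recognized in nondeterministic time $2^{(1-\varepsilon)v}$. It excludes $\delta<1$ in item 2, and Proposition 1 attains $\delta=1$.

**Corollary 1.** *Under NSETH, the least exponent $c$ such that normal complete generators for normal programs can be computed in time $O(s^c)$ is $2$.*

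Item 1 of Theorem 2 covers disjunctive generators, but its conclusion does not contradict any standard hypothesis that we know. It shows that a linear-time complete generator would reduce the third level of the polynomial hierarchy to the second in time $2^{\gamma|X|}|\varphi|^{O(1)}$ for every $\gamma>0$. Any exponent below $2$ would give an exponential saving over expanding the outer quantifier.

## Conclusions

We strengthened the generator of Fandinno and Lillo in two steps. Converse constraints keep the linear overhead and can remove exponentially many further candidates. A shared check of witnesses makes propagation complete on all programs. When $q\ge h$, certificates remove every remaining spurious candidate and leave one stable model per worldview. Our lower bounds are conditional, and all results are theoretical. We have not implemented the generators, and fewer candidates need not mean shorter running times. An experimental comparison remains to be done. It is also open whether the factor $\log\ell$ can be removed.

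## References

- Adleman, L. 1978. Two theorems on random polynomial time. *FOCS*.
- Ben-Eliyahu, R.; and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12.
- Bichler, M.; Morak, M.; and Woltran, S. 2020. selp: A single-shot epistemic logic program solver. *TPLP* 20(4).
- Cabalar, P.; Fandinno, J.; Garea, J.; Romero, J.; and Schaub, T. 2020. eclingo: A solver for epistemic logic programs. *TPLP* 20(5).
- Carmosino, M.; Gao, J.; Impagliazzo, R.; Mihajlin, I.; Paturi, R.; and Schneider, S. 2016. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. *ITCS*.
- Eiter, T.; and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.
- Eiter, T.; and Polleres, A. 2006. Towards automated integration of guess and check programs in answer set programming: A meta-interpreter and applications. *TPLP* 6(1–2).
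- Faber, W.; and Morak, M. 2023. Evaluating epistemic logic programs via answer set programming with quantifiers. *AAAI*.
- Faber, W.; and Woltran, S. 2011. Manifold answer-set programs and their applications. *LNCS* 6565.
- Fandinno, J.; and Lillo, L. 2025. Solving epistemic logic programs using generate-and-test with propagation. *AAAI*. arXiv:2410.22130.
- Fichte, J. K.; and Szeider, S. 2015. Backdoors to normality for disjunctive logic programs. *ACM Transactions on Computational Logic* 17(1).
- Gelfond, M. 1994. Logic programming and reasoning with incomplete information. *Annals of Mathematics and Artificial Intelligence* 12.
- Leone, N.; Rullo, P.; and Scarcello, F. 1997. Disjunctive stable models: Unfounded sets, fixpoint semantics, and computation. *Information and Computation* 135(2).
- Lifschitz, V.; and Turner, H. 1994. Splitting a logic program. *ICLP*.
- Son, T.; Le, T.; Kahl, P.; and Leclerc, A. 2017. On computing world views of epistemic logic programs. *IJCAI*.
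- Truszczyński, M. 2011. Revisiting epistemic specifications. *LNCS* 6565.
- Yap, C. 1983. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26.

## Proof of Results

We use the Splitting Theorem (Lifschitz and Turner 1994) in the following form. Suppose that no head atom of $Q$ occurs in $P$. Then the stable models of $P\cup Q$ are the sets $M\cup M'$, where $M\in\mathrm{SM}[P]$ and $M'$ is a stable model of $Q$ after the atoms of $P$ are replaced by their values in $M$.

**Proof of Lemma 1.** By splitting, the stable models of $G_0(\Pi)$ are the sets $I\cup\{ka\mid a\in\kappa\}$ with $\kappa\subseteq I\in\mathrm{SM}[\Pi^\kappa]$. Each extends uniquely to the propagation rules, which gives the first claim. If $\kappa$ is correct, then $\kappa\subseteq I$ for every $I\in\mathrm{SM}[\Pi^\kappa]$. Also, each derived $pka$ with $a\in A$ has $a\in\mathit{cc}(\kappa)=\kappa$. So no constraint of $G_1(\Pi)$ is violated. ∎

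**Proof of Lemma 2.** The layers cover $A$, so the existence of all witnesses implies that $\kappa$ is closed. For the converse, we prove two claims about stable models $I,I'$ of $\Pi^\kappa$. Note that a rule with a rigid head atom has no other head atom, and all its atoms are rigid.

*Claim 1: $I\cap R=I'\cap R$.* Suppose otherwise. Choose a strongly connected component $S\subseteq R$ of the whole dependency graph on which $I$ and $I'$ differ, such that they agree on all other atoms reachable from $S$. By symmetry, assume that $U=(I\setminus I')\cap S$ is non-empty. Some rule $r$ supports $U$ in $I$, and its head is a single atom $a\in U$.

No negative edge lies within $S$, so the negated literals of $r$ are true in $I'$. Each atom of $B^+(r)$ either lies outside $S$ or belongs to $(I\cap S)\setminus U$. In both cases it is in $I'$. Hence $a\in I'$, a contradiction.

*Claim 2: for every block $E$, the set $N=(I\setminus E)\cup(I'\cap E)$ is stable.* For each block $E'$, Claim 1 shows that $N$ agrees on $R\cup E'$ with a stable model, namely $I'$ if $E'=E$ and $I$ otherwise. All atoms of any one rule lie in such a set $R\cup E'$. Hence $N$ is a model.

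Let $\emptyset\neq U\subseteq N$. If $U$ meets $R$, take a rule supporting $U\cap R$ in $I$. All its atoms are rigid, so it supports $U$ in $N$. Otherwise $U$ meets some block $E'$. Take a rule supporting $U\cap E'$ in the stable model that agrees with $N$ on $R\cup E'$. Its atoms lie in $R\cup E'$, and $U\cap R=\emptyset$, so it supports $U$ in $N$. This proves the claim.

Now let $\kappa$ be closed, fix $j$, and start with any stable model of $\Pi^\kappa$. A rigid atom of $A\setminus\kappa$ is absent from some stable model, and hence from all of them by Claim 1. Each block $E$ contains at most one atom of $A_j\setminus\kappa$. If it contains one, replace the current model on $E$ by a stable model omitting that atom. By Claim 2, the result of these replacements is a $j$-witness. ∎

**Proof of Lemma 3.** Write $P=\Pi^\kappa$, and let $(N,\rho)$ be a certificate. For every component $S\subseteq D$, each non-empty $U\subseteq N\cap S$ is supported in $N$. In case (a) this is the definition. In case (b), use the rule given for an atom of least rank in $U$.

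Since $N$ is a model of $P^N$, it contains a minimal model $J$ of $P^N$. Put $V=N\setminus J$, and suppose that $V$ meets $D$. The set $D$ is closed under positive edges. So we can choose a component $S\subseteq D$ meeting $V$ such that no other component positively reachable from $S$ meets $V$.

Let $r$ support $V\cap S$ in $N$. It has a head atom in $S$, so every atom of $B^+(r)$ is positively reachable from $S$. Hence $B^+(r)\cap V=\emptyset$, and $r$ supports $V$. This contradicts the fact that $J$ is a model of $P^N$. Therefore $J$ and $N$ agree on $D$, which contains all negated atoms. It follows that $P^J=P^N$, so $J$ is stable.

Now let $q\geq h$ and let $N$ be stable. Condition (a) holds because all non-empty subsets of $N$ are supported. A component $S\subseteq D$ that falls under (b) has no head cycle. Start with $U=N\cap S$. While $U\ne\emptyset$, take a rule $r$ supporting $U$. The set $H(r)\cap N$ is a non-empty subset of $S$, so it is a single atom $a\in U$. Give $a$ the next rank, starting from $0$, and remove it from $U$. The atoms of $B^+(r)\cap S$ lie in $N$ and were removed earlier, so they have smaller ranks. This gives (b) with ranks below $|S|\le\ell$. All remaining atoms receive rank $0$. ∎

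**Proof of Lemma 4.** By at most doubling the circuit, assume that negations occur only at the inputs. The fresh atoms are $w$, an atom $g$ for each gate, and atoms $y,\bar y$ for each $y\in Y$. The program $\mathit{Sat}(C)$ contains:

- $y\vee\bar y\leftarrow$ for each $y\in Y$;
- $g\leftarrow L$ for each input gate $g$ with literal or constant $L$, where $\neg y$ is written $\bar y$ for $y\in Y$;
- $g\leftarrow g_1,g_2$ for each conjunction gate, and $g\leftarrow g_1$ and $g\leftarrow g_2$ for each disjunction gate;
- $w\leftarrow g$ for the output gate $g$;
- $f\leftarrow w$ for every other fresh atom $f$, and the constraint $\bot\leftarrow\neg w$.

Fix $M\in\mathrm{SM}[P]$ and evaluate the atoms of $P$. Apart from the constraint, a program without negation remains, and its only model containing $w$ is $F$. So $F$ is the only possible stable model, and it is stable iff this program has no model without $w$.

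An assignment to $Y$ that falsifies $C$, together with the gates it makes true, is such a model. Conversely, a model without $w$ contains an assignment to $Y$. By induction on the circuit, it contains all gates that this assignment makes true. Hence the assignment falsifies $C$. The Splitting Theorem completes the proof. ∎

**Proof of Lemma 5.** Represent each rule by an extra vertex between its head and body atoms. The dependency graph then has linear size, and the components, rigid atoms, blocks, layers and $D$ can be computed in linear time.

Encode $j$ in binary, reading unused codes as $1$, and decode it with $O(t)$ gates. Selecting the characteristic vectors of $I_j$ and $A_j\setminus\kappa$ takes $O(tm)$ gates. Apart from recognizing certificates, conditions (C1)–(C4) need a constant number of passes over the rules and atoms, which take $O(s)$ gates. Subjective literals are evaluated from the inputs $ka$.

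Let $\lambda=1+\lceil\log_2\ell\rceil$. For each rule $r$, compute whether its body is true in $N$ and whether exactly one of its head atoms is in $N$. For each component $S$ meeting $H(r)$, compute also:

- whether $(H(r)\setminus S)\cap N=\emptyset$, using prefix and suffix disjunctions over the head, grouped by component;
- the maximum rank in $B^+(r)\cap S$, if this set is non-empty.

The components are disjoint, so this takes $O(s\lambda)$ gates in total. Condition (b) then needs $O(\lambda)$ further gates per occurrence of an atom in a head.

For (a), list the at most $2^q$ subsets $U$ of $S$. Only rules with a head atom in $S$ can support $U$. Given the values above, testing one $U$ costs time and gates linear in the number of occurrences of atoms of $S$ in $\Pi$. Summing over all $S$ and $U$ gives $O(2^qs)$. ∎

**Proof of Proposition 1.** For item 1, the layers are computable in linear time, as in the proof of Lemma 5. Compute the unique extension to the propagation rules of $G_1(\Pi)$, and then check all constraints.

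For item 2, the blocks are the sets $\{x_i,y_i,a_i\}$, so $t=1$. For each guess, the reduct has $2^n$ stable models, and each contains all $a_i$. No $pka_i$ is derived, so $G_1(\Pi_1^n)$ has $4^n$ stable models. The added constraints keep exactly the $2^n$ models whose guess is $A$.

For item 3, we have $t=\ell=1$ and $h=0$. For each $\kappa$, the reduct has a stable model $I$ with $I\cap A=\kappa$, and no $pka_i$ is derived. So $\kappa$ is a candidate of $G_2(\Pi_2^n)$. The claims about $G_3^0(\Pi_2^n)$ follow from the Main Theorem.

For item 4, we apply the manifold idea to layers. For each $2\le j\le t$, add to $G_2(\Pi)$ a copy of $\Pi$ in which $\mathbf Ka$ becomes $ka$ and every other occurrence of an atom $a$ becomes $a^j$. Add also $\bot\leftarrow a^j,\neg ka$ for each $a\in A_j$. By splitting, a stable model of $G_2(\Pi)$ extends to the resulting program iff its guess has a $j$-witness for every $j\ge2$. By Lemma 2 and the Main Theorem, this program is a complete generator. ∎

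**Proof of Theorem 1.** Let $\Phi=\forall Y\exists Z\,\varphi$, with $\varphi$ in CNF, be encoded by $p$ bits, and put $n=p+2$. Take the program of Eiter and Gottlob (1995) consisting of:

- $y\vee\bar y\leftarrow$ for each $y\in Y\cup Z$;
- $z\leftarrow w$ and $\bar z\leftarrow w$ for each $z\in Z$;
- for each clause, a rule with head $w$ whose body lists the atoms representing the complements of its literals.

This program has stable models. One of them contains $w$ iff some assignment to $Y$ has no extension satisfying $\varphi$. Add $u\leftarrow\neg w$. Then $u$ is in all stable models iff $\Phi$ is true. Obtain $\Pi_\Phi$ by adding

$$\bot\leftarrow\neg\mathbf Ku,\qquad x_i\leftarrow\mathbf Kx_i\quad(1\le i<n).$$

Its size is $O(n)$, and $t=1$ because all $x_i$ are rigid. If $\Phi$ is true, all $2^{n-1}$ guesses containing $u$ are correct. If $\Phi$ is false, no guess is correct.

Suppose that, for all large $p$, every $G(\Pi_\Phi)$ has at most $2^{n-2}$ spurious candidates. A uniformly random guess containing $u$ is then a candidate with probability $1$ if $\Phi$ is true, and with probability at most $1/2$ otherwise.

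Following Adleman (1978), draw $p+1$ such guesses independently. There are at most $2^p$ formulas with $p$ bits. By the union bound, some fixed list of guesses has the following property for all of them: $\Phi$ is true iff every guess in the list is a candidate of $G(\Pi_\Phi)$. The latter condition is in $\Sigma^P_2$. Hence $\Pi^P_2\subseteq\Sigma^P_2/\mathrm{poly}$. Yap (1983) showed that, for $i\geq 1$, the inclusion $\Pi^P_i\subseteq\Sigma^P_i/\mathrm{poly}$ collapses the hierarchy to level $i+2$. This proves item 1.

For item 2, let $\Phi$ assert that a DNF formula is a tautology. Use a choice rule for each variable and a rule $u\leftarrow\tau$ for each term $\tau$. Add the displayed rules as before. The program is normal with $\ell=t=1$, and $u$ is again in all stable models iff $\Phi$ is true. Being a candidate of a normal generator is in NP. The same argument gives $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$, and the hierarchy collapses. ∎

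**Proof of Theorem 2.** Consider an objective program $P$ with a designated set $X$ of *input atoms*. Say that $P$ *accepts* $\xi\subseteq X$ if some $M\in\mathrm{SM}[P]$ has $M\cap X=\xi$. We first show that a complete generator eliminates a universal quantifier over some of the inputs.

Partition $X$ into $U$ and $V$. Let $\Pi(P,V)$ consist of $P$ and the following rules, where the atoms $u'$ and $b_\zeta$ are fresh:

$$
\begin{aligned}
&u'\leftarrow\mathbf Ku',\qquad\bot\leftarrow u,\neg u',\qquad\bot\leftarrow u',\neg u&&(u\in U),\\
&b_\zeta\leftarrow\neg x\ \ (x\in\zeta),\qquad b_\zeta\leftarrow x\ \ (x\in V\setminus\zeta),\qquad\bot\leftarrow\mathbf Kb_\zeta&&(\zeta\subseteq V).
\end{aligned}
$$

This program has size $O(|P|+(|X|+1)2^{|V|})$, and it is normal if $P$ is.

A guess containing some $b_\zeta$ has a reduct without stable models, so it is never a candidate. Every other guess has the form $\eta'=\{u'\mid u\in\eta\}$ with $\eta\subseteq U$. By splitting, the stable models of its reduct are the stable models $M$ of $P$ with $M\cap U=\eta$, extended by $\eta'$ and by all $b_\zeta$ with $\zeta\ne M\cap V$.

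If $P$ accepts $\eta\cup\zeta$ for all $\zeta\subseteq V$, then $\eta'$ is correct, so it is a candidate of every generator. Conversely, if $\eta'$ is a candidate of a complete generator, then each $b_\zeta$ is absent from some stable model. So $P$ accepts $\eta\cup\zeta$ for all $\zeta$. Identify $u$ with $ku'$. A complete generator for $\Pi(P,V)$ is then a program with inputs $U$ that accepts $\eta$ iff $P$ accepts $\eta\cup\zeta$ for all $\zeta\subseteq V$.

For item 1, let $P_0$ consist of choice rules for $X\cup Y$ and $\mathit{Sat}(\varphi)$ with universal inputs $Z$. We may assume that all quantified variables occur in $\varphi$. By Lemma 4, $P_0$ accepts exactly the assignments to $X$ that satisfy $\exists Y\forall Z\,\varphi$. Put $v=|X|$. Choose a constant $d$ with $\delta/(1-(1+\delta)^{-d})\le\gamma$, and set

$$e_i=\frac{\delta v\,(1+\delta)^i}{(1+\delta)^d-1}\qquad(0\le i\le d).$$

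Then $e_0+\dots+e_{d-1}=v$ and $e_d\le\gamma v$. Partition $X$ into sets $V_0,\dots,V_{d-1}$ with $|V_i|\le\lceil e_i\rceil$. Let $P_{i+1}$ be the complete generator computed for $\Pi(P_i,V_i)$, renaming atoms between rounds.

We claim that $P_i$ is built in time $2^{e_i}|\varphi|^{O(1)}$. This is clear for $P_0$. If it holds for $P_i$, then $\Pi(P_i,V_i)$ has size $2^{e_i}|\varphi|^{O(1)}$. So $P_{i+1}$ takes time $2^{(1+\delta)e_i}|\varphi|^{O(1)}=2^{e_{i+1}}|\varphi|^{O(1)}$. The polynomial factor remains polynomial because $d$ is constant. The program $P_d$ has no inputs, and it has a stable model iff $P_0$ accepts every subset of $X$. This proves item 1.

For item 2, let $X$ be the set of variables of $\varphi$. Let $P_0$ consist of choice rules for $X$, a rule $g\leftarrow\tau$ for each term $\tau$, and $\bot\leftarrow\neg g$. All programs in the construction are now normal, and $P_d$ has a stable model iff $\varphi$ is a tautology. A stable model of a normal program can be guessed and verified in linear time, by computing the least model of the reduct and checking the constraints. The total nondeterministic time is $2^{\gamma v}|\varphi|^{O(1)}$. ∎
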